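# Sharp thresholds for nonconvex compressive sensing with subgaussian matrices as $p\to0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chartrand and Staneva showed that $\ell^p$ minimization recovers all $K$-sparse signals in $\mathbb R^N$ from $C_1K+pC_2K\log(N/K)$ Gaussian measurements. We extend this to all matrices with i.i.d. centered subgaussian entries, at the price of one more term, of order $K\log(N/K)/\log(K+1)$. For $\pm1$ matrices the resulting bound has optimal order for every $0<p\le1$. We then find the exact threshold for two classes of symmetric subgaussian entries, in the regime $p\to0$, $K/N\to0$, $\log N=o(K)$. If the entries have a bounded density, it is $(1+\mu)K$, where $\mu e^{-\lambda/\mu}=1+\lambda$ and $\lambda=p\log(eN/K)$. If they have a lattice distribution, as random signs do, it is the larger of $(1+\mu)K$ and $4K\log(N/K)/\log K$.

AMS classification scheme numbers: 94A12, 60B20, 60F10

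## 1. Introduction

Compressive sensing [1, 2] concerns the recovery of a sparse vector $x\in\mathbb R^N$ from $\Phi x$, where $\Phi$ is an $M\times N$ matrix. A standard decoder is

$$\min_u\|u\|_p^p\quad\text{subject to }\Phi u=\Phi x,\tag{1}$$

with $0<p\le1$. Call $\Phi$ *$(p,K)$-exact* if every $x$ with at most $K$ nonzero entries is the unique solution of (1). Throughout, $1\le K\le N/2$ and $L=\log(eN/K)$. Exactness requires $M\ge2K$. When $p=1$, order $KL$ rows suffice for Gaussian matrices [2], and more generally for subgaussian ones [3, 4].

Following the experiments of [5], Chartrand and Staneva [6, theorem 3.1] proved that a Gaussian matrix is $(p,K)$-exact with high probability once

$$M\ge C_1(p)K+pC_2(p)K\log(N/K).\tag{2}$$

Here $C_1$ and $C_2$ are bounded, and their estimate of $C_1(0)$ is about 120. Shen and Li [7] improved the probability bound. Foucart, Pajor, Rauhut and Ullrich [8] showed that for $K\ge2$ no matrix improves on the order of (2). For Gaussian matrices with $K$ and $M$ proportional to $N$, bounds on the threshold appear in [9, 10], and [9] finds its limit as $M/N\to1$.

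The bound (2) is false for $\pm1$ matrices. A sum of $K$ columns of such a matrix has at most $(K+1)^M$ possible values, so exactness forces

$$M\log(K+1)\ge\log\binom NK\tag{3}$$

however small $p$ is. Bshouty and Mazzawi [11] showed that this order of $M$ is enough for a binary matrix to have every $2K$ columns independent. Ferber, Sah, Sawhney and Zhu [12] found the sharp threshold for that property for random signs, when $2K$ is a fixed fraction of $M$. These results give no quantitative range of $p$. For discrete matrices, the best bound for (1) that we know of is the bound $M\ge CKL$ inherited from $p=1$.

In this paper the entries of $\Phi$ are independent copies of a subgaussian random variable $\xi$ with mean zero and variance one. We show that for all $0<p\le1$,

$$M\ge CK\Big(1+pL+\frac{L}{\log(K+1)}\Big)\tag{4}$$

is sufficient with high probability. The last term can be dropped when $\xi$ has a bounded density, which recovers (2). No $\pm1$ matrix improves on the order of (4).

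Our main results give the sharp constants as $p\to0$. Put $\lambda=pL$, let $\mu=\mu(\lambda)$ be the positive solution of

$$\mu e^{-\lambda/\mu}=1+\lambda,\tag{5}$$

and define a *continuous* and an *arithmetic* threshold by

$$M_c=(1+\mu)K,\qquad M_a=\frac{4KL}{\log K}.\tag{6}$$

Suppose that $\xi$ is symmetric, $p\to0$, $K/N\to0$ and $\log N=o(K)$. We prove that exactness has a sharp threshold at

$$M_c\ \text{ if $\xi$ has a bounded density},\qquad \max\{M_c,M_a\}\ \text{ if $\xi$ is lattice-valued}.\tag{7}$$

Since $M_c\le2K+2pKL$, both constants in (2) can be taken arbitrarily close to 2 when $p$ is small. Since $\mu=1+2\lambda+O(\lambda^2)$, this is the best possible expansion at $\lambda=0$. In the regime of (7), random signs match Gaussian entries exactly when $M_a\le(1+o(1))M_c$.

## 2. Null space properties

Let $h_1^*\ge h_2^*\ge\cdots$ be the magnitudes of the entries of $h$, in decreasing order. We use the following criterion in place of a restricted isometry condition.

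**Theorem 2.1** (Gribonval–Nielsen [13]; see also [8, lemma 2.2]). *$\Phi$ is $(p,K)$-exact if and only if every nonzero $h\in\ker\Phi$ satisfies*

$$\sum_{i\le K}(h_i^*)^p<\sum_{i>K}(h_i^*)^p.$$

Scaling so that $h_K^*=1$ shows that exactness is preserved when $p$ decreases.

Call $h$ *bad* if $\|h\|_2^2=K$ and $\sum_{i>K}(h_i^*)^p\le K$. By Hölder's inequality, $\|h\|_2^2=K$ implies $\sum_{i\le K}(h_i^*)^p\le K$. Hence the kernel of a matrix that is not exact contains a bad vector, and bad vectors satisfy $\|h\|_p^p\le2K$. Define

$$\nu_h(t)=\frac1K\#\{i:|h_i|>e^{-t/p}\},\qquad E_h(t)=\lambda\nu_h(t)+\int_0^t\nu_h(s)\,ds.$$

Both are nondecreasing for $t\ge0$. The layer-cake formula gives, for bad $h$,

$$\int_0^\infty(\nu_h(t)-1)_+e^{-t}\,dt\le1.\tag{8}$$

We also record some properties of $\mu$. Since $\mu-\lambda\le\mu e^{-\lambda/\mu}\le\mu$, and by implicit differentiation,

$$1+\lambda\le\mu\le1+2\lambda,\qquad 0<\mu'=\frac{1+\mu/(1+\lambda)}{1+\lambda/\mu}\le3.\tag{9}$$

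The first lemma shows that $E_h$ cannot be large at all scales. It is the source of both constants in (6).

**Lemma 2.2.** *For each $\eta\in(0,1)$ there are $T>1$ and $\gamma_0>0$, depending only on $\eta$, with the following property. If $m\ge(1+\eta)(1+\mu)$ and $h$ is bad, then neither of the following holds:*

*(a) $E_h(t)\ge m(t-\gamma_0)$ for all $t\in[0,T]$;*

*(b) for some $\tau\in[0,T]$, we have $E_h(t)\ge m(t-\gamma_0)$ on $[0,\tau]$ and $E_h(\tau)\ge m\tau+2(1+\eta)\lambda$.*

*Proof.* Choose $T>1$ with $(2T+4)e^{-T}<\eta/e$, and let $\gamma_0=\eta e^{-T}/4$. Put

$$f=(\nu_h-1)_+,\qquad G(t)=\lambda f(t)+\int_0^tf,\qquad G_0(t)=(\mu t-\lambda)_+.$$

Then $G(t)\ge(E_h(t)-\lambda-t)_+$. By (8) and (5),

$$\int_0^\infty Ge^{-t}\,dt=(1+\lambda)\int_0^\infty fe^{-t}\,dt\le1+\lambda=\int_0^\infty G_0e^{-t}\,dt.\tag{10}$$

Wherever $E_h(t)\ge m(t-\gamma_0)$, we also have $E_h(t)\ge(1+\eta)(1+\mu)(t-\gamma_0)$, because $E_h\ge0$. At such points (9) gives

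$$G(t)\ge G_0(t)+(1+\lambda)(\eta\mathbf 1_{t\ge1}-4\gamma_0).\tag{11}$$

Suppose (a) holds. We have $\int_T^\infty G_0e^{-t}dt\le2(1+\lambda)(T+1)e^{-T}$. Integrating (11) over $[0,T]$ and using (10) gives

$$0\ge\eta(e^{-1}-e^{-T})-4\gamma_0-2(T+1)e^{-T},$$

contrary to the choice of $T$.

Suppose (b) holds. Then $G(\tau)\ge(m-1)\tau+(1+2\eta)\lambda$, and $m-1\ge\mu+2\eta\ge1+2\eta$. Since $G(\tau)\le(\lambda+\tau)f(\tau)$, it follows that $f(\tau)\ge1+2\eta$. For $t\ge\tau$ we have $G(t)\ge G(\tau)+(t-\tau)f(\tau)$. Together with (11) on $[0,\tau]$, this yields

$$\int_0^\infty Ge^{-t}\,dt\ge\Psi(\tau)+(1+\lambda)(2\eta e^{-\tau}-4\gamma_0)>\Psi(\tau),$$

where

$$\Psi(\tau)=\int_0^\tau G_0e^{-t}\,dt+e^{-\tau}(\mu\tau+1+\lambda).$$

The function $e^\tau\Psi'(\tau)=\mu-1-\lambda-\min\{\mu\tau,\lambda\}$ is nonincreasing, so $\Psi$ is smallest at an end of $[0,\infty]$. At both ends $\Psi=1+\lambda$. This contradicts (10). □

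The second lemma interprets $KE_h(t)/p$ as the entropy of $h$ at resolution $e^{-t/p}$. Let $z(h,\tau)$ be the point of $\mathbb Z^N$ nearest to $\frac12e^{\tau/p}h$, with ties rounded toward zero. Its $i$th entry is nonzero exactly when $|h_i|>e^{-\tau/p}$, and has magnitude at most $e^{\tau/p}|h_i|$.

**Lemma 2.3.** *Fix $t,a\ge0$. As $h$ ranges over the bad vectors with $E_h(t)\le a$, and $\tau$ ranges over $(-\infty,t]$, the number of distinct points $z(h,\tau)$ is at most*

$$\exp\big((1+\sqrt p)K(a/p+1)+2K/\sqrt p\big).$$

*Proof.* Let $w(z)=\sum_{i:z_i\ne0}(L+\log|z_i|)$. Each point in question satisfies

$$w(z)\le KL\nu_h(t)+\sum_i\log_+(e^{t/p}|h_i|)=\frac KpE_h(t)+\sum_i\log_+|h_i|\le K(a/p+1).$$

On the other hand, with $\theta=\sqrt p$,

$$\sum_{z\in\mathbb Z^N}e^{-(1+\theta)w(z)}\le\big(1+2e^{-L}(1+1/\theta)\big)^N\le e^{2K/\theta}.$$

The bound follows from Markov's inequality for counting measure. □

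## 3. Null space property of random, subgaussian matrices

From now on $m=M/K$. The constants $C,c>0$ may change from line to line, and depend only on $\eta$ and the law of $\xi$.

**Theorem 3.1.** *Let $\xi$ be subgaussian with mean zero and variance one, and let $\eta\in(0,1)$. There are $p_0,K_0,c>0$ such that the following hold for all $p\le p_0$ and $1\le K\le N/2$.*

*(i) If $\xi$ has a bounded density and $M\ge(1+\eta)M_c$, then $\Phi$ is $(p,K)$-exact with probability at least $1-e^{-cM/p}$.*

*(ii) For any such $\xi$, with or without a density, if $K\ge K_0$ and $M\ge(1+\eta)\max\{M_c,M_a\}$, then $\Phi$ is $(p,K)$-exact with probability at least $1-e^{-cM}$.*

The proof has three parts:

- bound the probability that a small set of bad vectors meets the kernel;
- deduce that a bad null vector has large entropy, down to the scale at which it becomes close to a lattice point;
- show that closeness to a lattice point forces a jump in entropy, and apply lemma 2.2.

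Sorting vectors by their least common denominator, and using lattice points as a net, is the method of Rudelson and Vershynin [14, 15]. Here it is combined with the count of lemma 2.3 at all scales at once.

Let $T$ be as in lemma 2.2, and assume $m\ge1+\mu$. The singular values of an $M\times s$ submatrix of $\Phi$ lie within $C(\sqrt s+u)$ of $\sqrt M$ with probability at least $1-2e^{-u^2}$ [16, theorem 4.6.1]. By a union bound, with the same probability,

$$\big|\|\Phi y\|_2-\sqrt M\|y\|_2\big|\le C\big(\sqrt{s\log(eN/s)}+u\big)\|y\|_2\quad\text{for all $s$-sparse }y.\tag{12}$$

Let $\mathcal U$ be this event for $s=K$ and $u^2=M/p$. Note that $KL\le M/p$. Splitting a vector $v$ into blocks of $K$ entries in decreasing order of magnitude, we get on $\mathcal U$

$$\|\Phi v\|_2\le C\sqrt{M/p}\,\big(\|v\|_2+\|v\|_1/\sqrt K\big).$$

Suppose $\|v\|_p^p\le4K$ and $\|v\|_2\le r\sqrt K$, where $r\ge e^{-T/p}$. Separating the entries below and above $r$ gives $\|v\|_1\le4Kr^{1-p}+rK\le CrK$. For all such $v$, therefore,

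$$\|\Phi v\|_2\le Cr\sqrt{KM/p}\quad\text{on }\mathcal U.\tag{13}$$

For bad $h$ define

$$D(h)=\inf\{\theta>0:\operatorname{dist}(\theta h,\mathbb Z^N)<\min(p\|\theta h\|_2,1/p)\},$$

$$\tau(h)=p\log(2D(h)),\qquad \kappa=\tfrac p2\log K.$$

The number $D(h)$ is positive, and it is finite by Dirichlet's approximation theorem. The point $z=z(h,\tau(h))$ is a nearest lattice point to $D(h)h$, so

$$\|h-z/D(h)\|_2\le\min\{p\sqrt K,\ 1/(pD(h))\}.\tag{14}$$

In case (i) we do not use $D(h)$, and set $\tau(h)=\infty$ instead.

**Lemma 3.2.** *Let $p$ be sufficiently small. Let $H$ be a fixed set of bad vectors with Euclidean diameter at most $r\sqrt K$, where $r\ge2e^{-\min\{T,\tau(h)+\kappa\}/p}$ for all $h\in H$. Then*

$$\mathbb P(\mathcal U\text{ holds and }H\cap\ker\Phi\ne\emptyset)\le(Crp^{-3/2})^M.$$

*Proof.* Fix $h\in H$, and let $X=K^{-1/2}\sum_ih_i\xi_i$, where the $\xi_i$ are independent copies of $\xi$. We claim that

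$$\mathbb P(|X|\le u)\le Cu/p\qquad(u\ge r).\tag{15}$$

In case (i), the density of $X$ is at most $\sqrt2$ times the supremum of that of $\xi$ [17], which suffices. In case (ii), apply [15, theorem 3.3] to $2\xi$, whose concentration function at radius 1 is less than 1 by [15, lemma 3.2]. With the parameters $p$ and $1/p$ used in $D(h)$, that theorem states that

$$\mathbb P(|X|\le u)\le Cu/p+Ce^{-c/p^2}\quad\text{for }u\ge\frac1{\sqrt KD(h)}=2e^{-(\tau(h)+\kappa)/p}.$$

Since $e^{-c/p^2}\le e^{-T/p}\le r$, (15) follows.

If $\mathcal U$ holds and $H$ meets the kernel, then (13) gives $\|\Phi h\|_2\le u\sqrt{KM}$ with $u=Cr/\sqrt p\ge r$. By Markov's inequality this has probability at most $(e\,\mathbb Ee^{-X^2/u^2})^M$. Finally, by (15),

$$\mathbb Ee^{-X^2/u^2}=\int_0^\infty2se^{-s^2}\,\mathbb P(|X|\le su)\,ds\le Cu/p.\qquad\square$$

*Proof of theorem 3.1.* Since $\eta$ is arbitrary, we may assume the hypothesis with $7\eta$ in place of $\eta$. In case (ii), replace $p$ by $\max\{p,\eta/\log K\}$. It suffices to prove exactness for this larger exponent, which is still at most $p_0$ if $K_0$ is large. By (9), the replacement increases $M_c$ by at most $\eta M_a$. Thus in both cases $m\ge(1+3\eta)(1+\mu)$, and in case (ii) also

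$$\kappa\ge\eta/2,\qquad m\kappa\ge2(1+3\eta)\lambda.\tag{16}$$

Fix $\gamma\le\min\{\gamma_0/2,\eta^2/8\}$ with $T/\gamma$ an integer, and let $\Gamma=\gamma\mathbb Z\cap[0,T]$. We work on $\mathcal U$. Steps 1 and 3 are needed only in case (ii).

*Step 1. Outside an event of probability $2e^{-cM}$, every bad null vector has $\tau(h)>-\gamma$.*

Suppose $\tau(h)\le-\gamma$, and let $y=z(h,\tau(h))/D(h)$. This vector is supported where $|h_i|>e^{\gamma/p}$, so it is $s$-sparse with $s=\lfloor Ke^{-2\gamma/p}\rfloor$. By (14), $\|y\|_2\ge\sqrt K/2$, so $s\ge1$. Since $|h_i-y_i|\le|h_i|$, we can apply (13) with $r=p$ to get

$$\|\Phi y\|_2=\|\Phi(h-y)\|_2\le C\sqrt{pKM}.$$

But $s\log(eN/s)\le2(M/p)e^{-2\gamma/p}$. So (12) with $u=c\sqrt M$ gives $\|\Phi y\|_2\ge\sqrt{KM}/4$. For small $p$ these bounds are incompatible.

*Step 2. For each $t\in\Gamma$, outside an event of probability $e^{-\gamma M/(2p)}$, every bad null vector with $t\le\tau(h)+\kappa$ has $E_h(t)>m(t-\gamma)$.*

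Partition the bad vectors with $t\le\tau(h)+\kappa$ and $E_h(t)\le m(t-\gamma)$ according to $z(h,t)$. By lemma 2.3 there are at most $\exp(M(t-\gamma)/p+CM/\sqrt p)$ classes.

Let $\sigma=e^{-t/p}$. The entries of $h-2\sigma z(h,t)$ have magnitude at most $\min\{|h_i|,\sigma\}$, so its squared norm is at most $2K\sigma^{2-p}\le2e^TK\sigma^2$. Lemma 3.2 therefore applies to each class with $r=C\sigma$. For small $p$, the total probability is at most

$$\exp\big(M(t-\gamma)/p+CM/\sqrt p\big)\,(Cp^{-3/2}e^{-t/p})^M\le e^{-\gamma M/(2p)}.$$

*Step 3. For each $t\in\Gamma$ with $t-\gamma+\kappa<T$, outside an event of probability $e^{-\gamma M/(2p)}$, every bad null vector with $\tau(h)\in(t-\gamma,t]$ has $E_h(t)>m(t+\kappa-2\gamma)$.*

This time partition the bad vectors with $\tau(h)\in(t-\gamma,t]$ and $E_h(t)\le m(t+\kappa-2\gamma)$ according to $z=z(h,\tau(h))$. There are at most $\exp(M(t+\kappa-2\gamma)/p+CM/\sqrt p)$ classes. By (14), $z\neq0$ and

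$$\Big\|h-\frac{\sqrt Kz}{\|z\|_2}\Big\|_2\le2\Big\|h-\frac z{D(h)}\Big\|_2\le\frac4p\,e^{-(t-\gamma+\kappa)/p}\sqrt K.$$

So lemma 3.2 applies with $r=(8/p)e^{-(t-\gamma+\kappa)/p}$, and we conclude as in step 2.

*Step 4.* Discard all these exceptional events, and suppose that $h$ is a bad null vector.

If $\tau(h)+\kappa\ge T$, as is always so in case (i), then step 2 and monotonicity give $E_h(t)\ge m(t-2\gamma)$ on $[0,T]$. This contradicts lemma 2.2(a).

Otherwise, step 1 provides $t_1\in\Gamma$ with $\tau(h)\in(t_1-\gamma,t_1]$. Since $\gamma\le\kappa$, step 2 gives $E_h(t)\ge m(t-2\gamma)$ on $[0,t_1]$. Since $2\gamma\le\eta\kappa/2$, step 3 and (16) give

$$E_h(t_1)\ge mt_1+(1-\eta/2)m\kappa\ge mt_1+2(1+\eta)\lambda.$$

This contradicts lemma 2.2(b).

Thus $\Phi$ is exact. The failure probability is at most $2e^{-M/p}+2|\Gamma|e^{-\gamma M/(2p)}$, plus $2e^{-cM}$ in case (ii). For small $p_0$ and large $K_0$ this gives the stated bounds. □

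**Corollary 3.3.** *Let $0<p\le1$ and $1\le K\le N/2$. With constants depending only on the law of $\xi$, condition (4) implies that $\Phi$ is $(p,K)$-exact with probability at least $1-2e^{-cM}$. If $\xi$ has a bounded density, then $M\ge CK(1+pL)$ suffices, with probability at least $1-2e^{-cM/p}$. Conversely, every $(p,K)$-exact $\pm1$ matrix satisfies (4) with some absolute constant $C>0$.*

*Proof.* Apply theorem 3.1 with $\eta=1/2$. In the cases it does not cover, the hypothesis makes $M$ a large multiple of $KL$. Then (12) shows that $\Phi/\sqrt M$ has restricted isometry constant $\delta_{2K}<\sqrt2-1$, which implies $(1,K)$-exactness [18].

For the converse we may assume $M<N$, since $KL\le N$. Combine $M\ge2K$, (3), and the bound $M\ge ps\log(N/(4s))/\log9$ with $s=\lfloor K/2\rfloor$, valid for $K\ge2$ [8, lemma 2.4]. For $K=1$, (3) alone suffices. □

In the bounded density case the failure probability is below $1/\binom NK$ for large $C$, as in [6].

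## 4. Null vectors of random matrices with symmetric entries

We now show that theorem 3.1 is sharp. We call $\xi$ *lattice-valued* if it takes values in $a+d\mathbb Z$ for some $a$ and some $d>0$.

**Theorem 4.1.** *Let $\xi$ be symmetric and subgaussian with variance one, and fix $\eta\in(0,1)$. Consider a sequence of parameters with $K\to\infty$ and $K/N\to0$.*

*(i) If $p\to0$, $\log N=o(K)$ and $M\le(1-\eta)M_c$, then the probability that $\Phi$ is $(p,K)$-exact tends to zero.*

*(ii) If $\xi$ is lattice-valued and $M\le(1-\eta)M_a$, then with probability tending to one, some $2K$ columns of $\Phi$ are dependent. In that event $\Phi$ is not $(p,K)$-exact for any $p$.*

Theorems 3.1 and 4.1 together prove (7).

Both parts use the second moment method. Part (ii) counts vanishing sums of columns, as is done for random signs in [12]. Part (i) finds a null vector whose entries follow the extremal profile of lemma 2.2.

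Both statements are trivial if $M<2K$, so assume $M\ge2K$. In both cases $L\to\infty$ and $M=o(KL)$. All estimates below are for parameters far enough along the sequence. Let $\varphi$ be the characteristic function of $\xi$, which is real and even.

For an integer $n\in[K,M]$ to be chosen, fix $n$ disjoint groups of $B=\lfloor N/(2n)\rfloor$ columns each. Then $\log B=(1-o(1))L$. Define a random vector

$$h=\sum_{l=1}^ns_lb_le_{J_l}.$$

Here $J_l$ is uniform in the $l$th group, $s_l$ is a random sign, and $b$ is a random vector with $0<b_l\le2$ and $\|b\|_2^2\le5K$. The $J_l$, the $s_l$, $b$ and $\Phi$ are independent.

Let $g$ be a bounded even function, nonnegative at all possible values of $(\Phi h)_i/\sqrt K$. For $V\subset\{1,\dots,n\}$ put

$$F_{b,V}(x)=\mathbb Eg\Big(x+K^{-1/2}\sum_{l\in V}b_l\xi_l\Big),\qquad q(b)=F_{b,\{1,\dots,n\}}(0),$$

with $b$ held fixed, and

$$W(h)=q(b)^{-M}\prod_{i=1}^Mg\big((\Phi h)_i/\sqrt K\big),\qquad Z=\mathbb E_hW(h).$$

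Then $\mathbb E_\Phi W(h)=1$, so $\mathbb EZ=1$. Also $\mathbb EZ^2=\mathbb EW(h)W(h')$, where $h'$ is an independent copy of $h$. We aim to show that $\mathbb EZ^2\le1+o(1)$, so that $Z\to1$ in probability.

Let $U=\{l:J_l\ne J_l'\}$. The next lemma handles the pairs for which $U$ provides enough smoothing.

**Lemma 4.2.** *Let $\mathcal V$ be a family of subsets of $\{1,\dots,n\}$. Suppose that $q(b)\ge c$ and $\|F_{b,V}^{(k)}\|_\infty\le C$ for all possible $b$, all $V\in\mathcal V$, and $0\le k\le4$. Then*

$$\mathbb E[W(h)W(h');\,U\in\mathcal V]\le1+o(1).$$

*Proof.* Fix $h,h'$ with $U\in\mathcal V$. Write $F=F_{b,U}$ and $\tilde F=F_{b',U}$; both are even. The rows are independent, so $\mathbb E_\Phi W(h)W(h')=R^M$, where

$$0\le R=1+\frac{\operatorname{Cov}(F(Y),\tilde F(Y'))}{q(b)q(b')},$$

$$Y=K^{-1/2}\sum_{l\notin U}s_lb_l\xi_l,\qquad Y'=K^{-1/2}\sum_{l\notin U}s'_lb'_l\xi_l.$$

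Let $S=n-|U|$ and $\rho=\mathbb EYY'$. Following Lindeberg, replace the $\xi_l$ by standard Gaussians one at a time. The first three moments agree, so the covariance changes by at most $CS/K^2$.

For a Gaussian pair with the same variances and covariance $\theta\rho$, where $|\theta|\le1$, the expectation of $F(Y)\tilde F(Y')$ is an even function of $\theta$. By Gaussian integration by parts, its second derivative is $\rho^2\,\mathbb EF''(Y)\tilde F''(Y')$. Comparing $\theta=1$ with $\theta=0$, we obtain

$$R^M\le\exp(CM\rho^2+CMS/K^2).$$

By the Cauchy–Schwarz inequality, it remains to show that $\mathbb Ee^{CMS/K^2}$ and $\mathbb Ee^{CM\rho^2}$ tend to one for every fixed $C$.

The variable $S$ is binomial with parameters $n$ and $1/B$. With $x=CM/K^2=o(L)$ we have $nx=O(L^2)$, so $\mathbb Ee^{xS}\le\exp(nxe^x/B)\to1$.

Next, $\rho=K^{-1}\sum_l\chi_lb_lb_l'$, where the $\chi_l=s_ls_l'\mathbf 1_{J_l=J_l'}$ are independent. Treating $|u|\ge\frac12\log B$ and $|u|<\frac12\log B$ separately gives

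$$\mathbb Ee^{u\chi_l}=1+(\cosh u-1)/B\le e^{2u^2/\log B}.$$

Since $\sum_l(b_lb_l')^2\le20K$, it follows that $\mathbb Ee^{u\rho}\le\exp(40u^2/(K\log B))$. As $M=o(K\log B)$, this implies $\mathbb Ee^{CM\rho^2}\to1$. □

*Proof of theorem 4.1(ii).* Take $n=2K$ and $b_l=1$. Let $d$ be maximal such that $\xi\in a+d\mathbb Z$, with $a$ an atom of $\xi$. Symmetry gives $2a\in d\mathbb Z$, so $\Phi h\in d\mathbb Z^M$. Maximality of $d$ gives $|\varphi(u)|\le e^{-cu^2}$ for $|u|\le\pi/d$. Let

$$g(x)=\frac d{2\pi}\int_{|v|\le\pi\sqrt K/d}e^{\mathrm ivx}\,dv,$$

which equals $\sqrt K\,\mathbf 1_{x=0}$ on $d\mathbb Z/\sqrt K$.

The function $F_{b,V}$ is the same integral with the extra factor $\varphi(v/\sqrt K)^{|V|}$. Its derivatives of order up to four are therefore bounded when $|V|\ge\eta K$. Also $q(b)\ge c$ by Fatou's lemma, since $0\le\varphi(v/\sqrt K)^{2K}\to e^{-v^2}$. Thus lemma 4.2 covers the pairs with $|U|\ge\eta K$.

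The remaining pairs have probability at most $2^{2K}B^{-(2-\eta)K}$. Moreover

$$W(h')\le(C\sqrt K)^M\le\exp\big((2-2\eta+o(1))KL\big).$$

Since $\mathbb E_\Phi W(h)=1$, these pairs contribute $o(1)$. Hence $Z>0$ with probability tending to one, and then $\Phi h=0$ for some $h$ with $2K$ nonzero entries. □

For part (i) we first choose the sizes of the entries of $h$. The inequalities $2\le m\le(1-\eta)(2+2\lambda)$ give $\lambda\ge\eta$. Put

$$\lambda'=(1-\eta/2)\lambda,\qquad t_*=\frac{\lambda'}{m-1},\qquad\nu(t)=m-(m-1)e^{-(t-t_*)_+/\lambda'}.$$

Since $m-1\le(1-\eta)\mu$, we have $t_*\ge\lambda/\mu\ge\eta/3$. Direct calculation and (5) give

$$\lambda'\nu(t)+\int_0^t\nu\ge mt,\qquad\int_0^\infty(\nu-1)e^{-t}\,dt=\frac{(m-1)e^{-t_*}}{1+\lambda'}\le1-\frac\eta2.\tag{17}$$

In the rest of this section, let $T=2\log(12m/\eta)$ and $\varepsilon=e^{-T/p}$. Then $T\le A\lambda$ for some $A$ depending only on $\eta$. Consequently

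$$\log(1/\varepsilon)\le AL=o(K),\qquad\nu(T)\le(1-c)m.\tag{18}$$

Let $\delta=\eta/(8+8A)$, $\Delta=\lceil\delta K\rceil$ and $n_j=K+j\Delta$. Let $r\ge0$ be maximal with $n_r\le K\nu(T)$, and take $n=n_r$. Divide the indices into blocks

$$I_0=\{1,\dots,K\},\qquad I_j=\{n_{j-1}+1,\dots,n_j\}\quad(1\le j\le r).$$

Set $t_0=0$ and $t_{r+1}=T$, and define $t_j\in(t_*,T]$ by $K\nu(t_j)=n_j$ for $1\le j\le r$. Put $\sigma_j=e^{-t_j/p}$.

The function $\sum_{j\le r}|I_j|\mathbf 1_{t_j\le t}$ is at most $K\nu(t)$ everywhere, and at least $K\nu(t)-\Delta$ on $[0,T]$. So (17) yields

$$\sum_{j=1}^r|I_j|\sigma_j^p\le(1-\eta/2)K\tag{19}$$

and, for $1\le j\le r+1$,

$$Mt_j\le\lambda'(n_{j-1}+\Delta)+\sum_{i<j}|I_i|(t_j-t_i)+\Delta T.$$

Dividing the last inequality by $p$ and exponentiating,

$$\sigma_j^{-M}\prod_{i<j}(\sigma_j/\sigma_i)^{|I_i|}\le\exp\big((1-\eta/2)Ln_{j-1}+(1+A)L\Delta\big).\tag{20}$$

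For $l\in I_j$ we take $b_l=a_l\sigma_j$ with $a_l\in[1,2]$. By (19), and because $\sigma_j\le e^{-\eta/(3p)}$ for $j\ge1$, we have $K\le\|b\|_2^2\le5K$. We need the $a_l$ to have no arithmetic structure.

**Lemma 4.3.** *There is a set $\mathcal A\subset[1,2]^n$ of measure at least $1/2$ with the following property. If $a\in\mathcal A$, $0\le j\le r$, $V\subset I_j$, $|V|\ge\delta|I_j|$ and $|u|\le1/\varepsilon$, then*

$$\prod_{l\in V}|\varphi(ub_l)|\le\exp\big(-cK\min\{u^2\sigma_j^2,1\}\big).$$

*Proof.* Let

$$\psi(x)=\sqrt{1-\varphi(x)^2}=2^{-1/2}\|e^{\mathrm ix(\xi_1-\xi_2)}-1\|_{L^2}.$$

This function is even, subadditive and 1-Lipschitz, and $|\varphi|\le e^{-\psi^2/2}$. There is $x_0\in(0,1]$ such that $\psi(x)\ge|x|/2$ for $|x|\le x_0$. Since $|V|\ge\delta^2K$, this proves the bound for every $a$ when $v=|u|\sigma_j\le x_0/2$.

Let $\alpha=\delta x_0/64$. By subadditivity, two points of $\{\psi\le2\alpha\}$ within distance $x_0$ of each other are within distance $8\alpha$. For $v\ge x_0/2$, the interval $[v,2v]$ is covered by at most $2v/x_0$ intervals of length $x_0$. So for uniform $a_l$,

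$$\mathbb P(\psi(va_l)\le2\alpha)\le16\alpha/x_0=\delta/4.$$

By Hoeffding's inequality, with probability at least $1-e^{-cK}$ this occurs for at most $\delta|I_j|/2$ indices $l\in I_j$.

Take a union bound over the $O(L)$ blocks and an $(\alpha/2)$-net of $[x_0/2,1/\varepsilon]$. By (18) this involves only $e^{o(K)}$ events. On the resulting set $\mathcal A$, for every $v\in[x_0/2,1/\varepsilon]$, at least $\delta|I_j|/2$ indices $l\in V$ have $\psi(va_l)>\alpha$. The product is then at most $e^{-cK}$. □

*Proof of theorem 4.1(i).* Take $a$ uniform on $\mathcal A$, and let $g(x)=\varepsilon^{-1}e^{-x^2/(2\varepsilon^2)}$. Then

$$F_{b,V}(x)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{\mathrm ivx-\varepsilon^2v^2/2}\prod_{l\in V}\varphi(vb_l/\sqrt K)\,dv.$$

Suppose $|V\cap I_j|\ge\delta|I_j|$. Using lemma 4.3 for $|v|\le\sqrt K/\varepsilon$, and the Gaussian factor elsewhere, the integrand is bounded in modulus by $e^{-c\sigma_j^2v^2}+e^{-cK-\varepsilon^2v^2/4}$. By (18),

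$$\|F_{b,V}^{(k)}\|_\infty\le C\sigma_j^{-k-1}\qquad(0\le k\le4).\tag{21}$$

The same domination with $j=0$, together with the central limit theorem, gives $q(b)=\sqrt K/\|b\|_2+o(1)\ge1/3$ uniformly in $b$.

Let $j$ be the first index with $|U\cap I_j|\ge\delta|I_j|$, or $j=r+1$ if there is none. By (21) and lemma 4.2, the pairs with $j=0$ contribute at most $1+o(1)$ to $\mathbb EZ^2$. A given value $j\ge1$ has probability at most

$$2^{n_{j-1}}B^{-(1-\delta)n_{j-1}}.\tag{22}$$

Fix $J$, $J'$ and the signs, with this value of $j$. We estimate the conditional expectation of $W(h)W(h')$ by averaging in three stages.

*First average over the new columns in block $j$.* Let $V=U\cap I_j$, or $V=\emptyset$ if $j=r+1$. We have $F_{b',V}\le C/\sigma_j$. Subgaussian tails also give $F_{b',V}(x)\le C\varepsilon^{-1}e^{-cx^2/\sigma_j^2}$. A geometric mean, with weight $\theta=1/\log(1/\varepsilon)$ on the second bound, yields

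$$F_{b',V}(x)\le C\sigma_j^{-1}e^{-c\theta x^2/\sigma_j^2}.$$

The weight $W(h)$ does not involve the columns $J_l'$ with $l\in V$. The average of $W(h')$ over these columns is at most

$$(C/\sigma_j)^M\exp\big(-c\theta\|\Phi h''\|_2^2/(K\sigma_j^2)\big),\tag{23}$$

where $h''$ is $h'$ with the terms $l\in V$ deleted.

*Next average over $a'$.* Its density on $[1,2]^n$ is at most 2. Let $P_l$ be the orthogonal projection onto the complement of the span of columns $J_1',\dots,J_l'$, with $P_0$ the identity. Let $d_l$ be the distance of column $J_l'$ from the span of the preceding ones. For $l\in I_i$ with $i<j$,

$$\|P_{l-1}\Phi h''\|_2^2=\|P_l\Phi h''\|_2^2+(\sigma_id_la_l'+\beta_l)^2,$$

where neither $\beta_l$ nor $P_l\Phi h''$ depends on $a'_1,\dots,a_l'$. Integrate over $a_1',\dots,a'_{n_{j-1}}$ in this order. The average of the exponential in (23) is then at most

$$2\prod_{i<j}\prod_{l\in I_i}\min\Big\{1,\ \frac{C\sqrt{K/\theta}\,\sigma_j}{\sigma_id_l}\Big\}.\tag{24}$$

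*Finally average over the remaining columns and over $a$.* The distance from a column to a fixed subspace of codimension $k$ is at least $\sqrt k/2$ with probability at least $1-2e^{-ck}$ [19, corollary 3.1]. By (18), $n\le(1-c)M$. So, conditionally on the preceding columns, $d_l\ge c\sqrt M\ge c\sqrt K$ with probability at least $1-2e^{-cM}$.

The event that this fails for more than $\Delta$ indices has probability at most $2^M(2e^{-cM})^\Delta\le e^{-cKM}$. On that event, bound the product of $W(h)$ and (23) by $(C/\varepsilon)^{2M}=e^{o(KM)}$. It contributes at most 1.

Off that event, (24) is at most

$$(CL)^{n_{j-1}}\varepsilon^{-\Delta}\prod_{i<j}(\sigma_j/\sigma_i)^{|I_i|}.$$

Now use $\mathbb E_\Phi W(h)=1$, (18), (20) and $M=o(KL)$. The conditional expectation of $W(h)W(h')$ is at most

$$\exp\Big(\big(1-\eta/2+(1+2A)\delta+o(1)\big)Ln_{j-1}\Big),$$

uniformly in $j$. Multiplying by (22) and recalling the choice of $\delta$ gives $\exp(-(\eta/4-o(1))Ln_{j-1})$. The sum over $j\ge1$ tends to zero, so $Z\to1$ in probability.

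With probability tending to one, therefore, some $h$ has $W(h)\ge1/2$. For this $h$,

$$\|\Phi h\|_2^2\le2K\varepsilon^2\big(M\log(3/\varepsilon)+1\big)\le\varepsilon KM.$$

It remains to correct $h$ to a null vector. Fix $2M$ columns outside the groups. With probability tending to one, they form a matrix whose $M$th singular value is at least $c\sqrt M$ [15, theorem 1.1]. Then there is a vector $y$ supported on these columns with $\Phi y=-\Phi h$ and $\|y\|_2^2\le C\varepsilon K$. By Hölder's inequality,

$$\|y\|_p^p\le2M(C\varepsilon)^{p/2}\le3Me^{-T/2}=\eta K/4.$$

The null vector $h+y$ has $K$ entries of magnitude at least 1. By (19), the $p$th powers of the magnitudes of its other entries sum to at most

$$2^p(1-\eta/2)K+\eta K/4<K.$$

By theorem 2.1, $\Phi$ is not $(p,K)$-exact. □

## 5. Conclusions

The gain from decreasing $p$ found in [6] persists for every subgaussian ensemble, but for lattice-valued entries it eventually stops. Two consequences of (7) illustrate this, both for random signs.

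- If $K=N^{\beta+o(1)}$ with $0<\beta<1$, and $pL\to\lambda<\infty$, the threshold for $M/K$ is $\max\{1+\mu(\lambda),\,4(1-\beta)/\beta\}$. For $\beta\ge2/3$ it always equals the Gaussian threshold. For $\beta=1/2$ and $\lambda=0$ it is twice the Gaussian threshold.
- If $p\to0$, $\log K=o(\log N)$ and $\log N=o(K)$, the threshold is asymptotic to $KL\max\{p/\omega,\,4/\log K\}$, where $\omega e^\omega=1$. To leading order, nothing is gained by taking $p$ below $4\omega/\log K\approx2.27/\log K$.

Our sharp constants concern the limit $p\to0$; for fixed $p$ we obtain only the order of magnitude. For symmetric subgaussian laws that are neither lattice-valued nor of bounded density, our theorems place the transition between $M_c$ and $\max\{M_c,M_a\}$ in the regime of (7), without locating it. All the results concern global minimizers of (1), and make no claim about algorithms for finding them.
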